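# Implementing pure adaptive search on a class of nonconvex regions by nonlinear rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Adaptive Search (PAS) runs in polynomial time on convex programs because a convex region, however thin, can be rounded by an affine map and then sampled by a Markov chain. No affine map rounds a region that is both thin and curved. We develop a nonlinear rounding method that needs only a membership oracle. It applies to subsets of the unit ball that become convex, near each of their points, under an unknown analytic change of variables whose terms couple at most $q$ variables, such as a polynomial map of degree $q$. Fix $q$, and suppose that a ball of radius $r$ inside the region is given. We generate a point within $\delta$ of uniform in time polynomial in the dimension, a bound on the nonlinearity, the Poincaré constant, $1/\delta$ and $\log(1/r)$. If analyticity is replaced by bounds on finitely many derivatives, a power of $1/r$ is unavoidable. It follows that PAS has a polynomial implementation when its improving regions are of this kind, with polynomial parameters, and the objective has no plateau above its minimum. It also follows that a convex program written in unknown, well-conditioned coordinates of this kind can be solved globally to error $\varepsilon$ in time polynomial in the dimension, $\log(1/r)$ and $\log(1/\varepsilon)$. Time is counted in oracle calls and real arithmetic operations.

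**Key words:** Global optimization, Markov chain sampling, Rounding, Hidden convexity, Complexity.

## 1. Introduction

We study the problem

$$\min_{x\in S} f(x), \tag{P}$$

where $S\subset\mathbb R^d$ is compact, $f$ is continuous, and both are available only through oracles. Neither need be convex.

Pure Adaptive Search (PAS), due to Patel, Smith and Zabinsky [16] and Zabinsky and Smith [20], draws each iterate uniformly from the points that improve on the previous one. For Lipschitz problems on convex bodies, its expected number of iterations is linear in $d$. Reaume, Romeijn and Smith [18] showed that approximate Markov chain samples may replace exact ones, and deduced a polynomial implementation for convex programs. They closed by pointing out that polynomial samplers for nonconvex regions would give polynomial methods for nonconvex problems.

Their argument uses convexity twice: a random walk mixes rapidly in a round convex body [7, 10, 14], and every convex body can be made round by an affine map. The second fact is essential at high accuracy, since the set of $\varepsilon$-optimal points may have length $1$ and thickness $\varepsilon$.

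The first fact has been extended well beyond convexity. Chandrasekaran, Dadush and Vempala [5] treat star-shaped bodies with a large kernel, where an affine map still suffices for rounding. Abbasi-Yadkori et al. [1] treat measure-preserving images of a ball, at a cost polynomial in the bi-Lipschitz constants. Vempala and Wibisono [19] treat arbitrary bodies with a Poincaré inequality. Their method needs a warm start, whose construction they leave open. Its cost is also polynomial in a volume growth rate, which is inversely proportional to the thickness of the body. On a thin curved valley, such as a level set of Rosenbrock's function with a large coefficient, the bounds of [1, 19] therefore grow as a power of the reciprocal thickness.

The optimization literature has a similar gap. For problems that are convex after an unknown change of variables, Fatkhullin et al. [8, 9] obtain first-order methods that use $\tilde O(\varepsilon^{-3})$ calls, or $\tilde O(\varepsilon^{-1})$ in the smooth case. These results require no analyticity, but they are exponential in the number of correct digits.

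In this paper we extend the second fact. We consider regions that are locally convex in unknown analytic coordinates of bounded interaction order. Given a Poincaré inequality and an inner ball of radius $r$, we sample such a region from a membership oracle at a cost polynomial in $\log(1/r)$, with no warm start (Theorem 4.2). This gives a polynomial implementation of PAS when the improving regions satisfy the same hypotheses and there are no plateaus (Theorem 5.1). It also gives a method polynomial in $d$ and $\log(1/\varepsilon)$ for convex programs in unknown, well-conditioned coordinates of this kind, with no Poincaré assumption (Theorem 5.3).

The method embeds the region by polynomials that are orthonormalized on a sample, and runs a ball walk on the embedded surface. Several ingredients have precedents. Empirical orthonormal polynomials underlie the Christoffel function of Lasserre and Pauwels [12]. Parno and Marzouk [15] fit nonlinear maps to samples in order to accelerate Markov chains. A tangent step followed by a projection and a reverse check is the move of Zappa, Holmes-Cerfon and Goodman [21]. Dissipation of entropy gives approximate stationarity in [3, 6]. Our growing balls follow [7, 10], and our outer loop is a version of the proximal sampler [11, 13].

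The main difficulty is that an embedding learned from a sample can be trusted only where the sample lies, so the walk might never reach the parts that the sample missed. Proposition 3.5, the central new step, rules this out.

## 2. Convexifiable Regions

### 2.1. ORACLES AND DEFINITIONS

The *cost* of an algorithm is its number of oracle calls and real arithmetic operations, including square roots and draws of uniform or normal variables. Sets are accessed by membership oracles, and values of $f$ are only compared with each other.

We write $B(x,r)$ for a closed real ball and put $B=B(0,1)$. Norms are Euclidean or operator norms, also over $\mathbb C$. Total variation distance is $\sup_A|\pi_1(A)-\pi_2(A)|$. As in [18], we use the fact that a point within $\delta$ of a distribution can be coupled to equal an exact sample with probability at least $1-\delta$.

DEFINITION 2.1. *Let $q\ge1$. A holomorphic map has* order at most $q$ *if all its mixed partial derivatives in $q+1$ distinct variables vanish.*

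Examples are polynomial maps of degree $q$, and maps whose components are sums of analytic functions of $q$ variables each.

DEFINITION 2.2. *Let $M\ge 1$. A* chart *at $x\in\mathbb R^d$ is a holomorphic map $\Psi:\{z\in\mathbb C^d:|z-x|<1/M\}\to\mathbb C^d$ of order at most $q$, real at real points, with*

$$\Psi(x)=0,\qquad D\Psi(x)=I,\qquad \|D^2\Psi\|\le M .$$

*A set $K\subseteq B$ is* $(M,q)$-convexifiable *if every $x\in K$ has a chart $\Psi$ and a convex set $C$ such that a real point $z$ of the domain of $\Psi$ lies in $K$ exactly when $\Psi(z)\in C$.*

Our algorithms know $M$ and $q$. They know neither the charts nor the convex sets.

For example, let $K=\{x:c(x)\in C\}\subseteq B$, where $C\subseteq\mathbb R^{d'}$ is any convex set and $d'\le d$. Suppose that $c$ is holomorphic of order at most $q$, with $\|D^2c\|\le M$, within distance $1/M$ of $K$. Suppose also that the singular values of $Dc$ are at least $1/M$ on $K$. If $A=Dc(x)$ has pseudoinverse $A^+$, then

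$$\Psi(z)=A^+(c(z)-c(x))+(I-A^+A)(z-x)$$

satisfies $c=c(x)+A\Psi$. Hence $K$ is $(M^2,q)$-convexifiable. This covers arbitrarily thin curved valleys, tubes and spherical shells.

We say that $K$ has *Poincaré constant at most* $W\ge1$ if $\operatorname{Var}\chi\le W\,\mathbb E|\nabla\chi|^2$ for every Lipschitz function $\chi$, under the uniform distribution on $K$.

### 2.2. LOCAL GEOMETRY

Throughout, put $t=1/(120dM)$. Part (ii) of the next lemma is Polyak's convexity principle [17].

LEMMA 2.3. *Let $\Psi$ be a chart at $0$.*

*(i) $\Psi$ is $\frac32$-Lipschitz on $|z|\le 1/(2M)$. It has a holomorphic, $2$-Lipschitz inverse $\Phi$ on $|z|<1/(4M)$, real at real points. On $B(0,2t)$ we have $\frac34\le\det D\Psi\le\frac32$.*

*(ii) Every ball contained in $B(0,2t)$ has a convex image.*

*(iii) If $0\in L\subseteq B(0,2t)$, $\Psi(L)$ is convex and $b\le 2t$, then*

$$\operatorname{vol}(L\cap B(0,b))\le 4\operatorname{vol}\big(L\cap B(0,(1-\tfrac1{4d})b)\big).$$

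*Proof.* Part (i) follows from $\|D\Psi(z)-I\|\le M|z|$ and the contraction mapping theorem. For $x,z\in B(0,2t)$ and $0\le\lambda\le1$, Taylor's theorem then gives

$$\big|\Phi\big((1-\lambda)\Psi(x)+\lambda\Psi(z)\big)-\big((1-\lambda)x+\lambda z\big)\big|\le M\lambda(1-\lambda)|x-z|^2. \tag{1}$$

If $x,z$ lie in a ball of radius $b$, then $(1-\lambda)x+\lambda z$ has distance at least $\lambda(1-\lambda)|x-z|^2/(2b)$ from its boundary. This proves (ii).

For (iii), take $z=0$ and $\lambda=1/(2d)$. By (1), the map $x\mapsto\Phi((1-\lambda)\Psi(x))$ sends the first set into the second. It multiplies volumes by at least $(1-\lambda)^d/2\ge\frac14$. □

LEMMA 2.4. *If $K$ is $(M,q)$-convexifiable and $0<a\le t$, then*

$$\operatorname{vol}\{z\in K: B(z,a)\not\subseteq K\}\le 8da\,(3/t)^d .$$

*Proof.* Cover $K$ by at most $(3/t)^d$ balls of radius $t$ centered in $K$. In the chart at a center, the points in question are mapped into the convex set $C\cap[-\frac12,\frac12]^d$, within $2a$ of its boundary. That set has surface area at most $2d$, so this layer has volume at most $4da$. Now apply the determinant bound of Lemma 2.3. □

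## 3. Nonlinear Rounding

In this section $\Psi$ is a chart at $0$ and $L$ is a *cell*, meaning that

$$B(0,r)\subseteq L\subseteq B(0,2t)\quad\text{and}\quad \Psi(L)\text{ is convex.}$$

Let $\mu$ be the uniform distribution on $L$.

We first fix coordinates that are used only in the analysis. Since $B(0,r/2)\subseteq\Psi(L)\subseteq B(0,3t)$, John's theorem gives a map $\psi=V(\Psi-c)$ such that the closure $C$ of $\psi(L)$ satisfies

$$B\subseteq C\subseteq dB,\qquad \|V\|\le 2d/r,\qquad \|V^{-1}\|\le 3t,\qquad |c|\le 3t .$$

The inverse $\varphi(u)=\Phi(c+V^{-1}u)$ is holomorphic on $|u|\le 4d$, where $|\varphi|\le 30dt=1/(4M)$. Its Jacobian determinant varies by a factor of at most $2$ on $C$.

### 3.1. THE ROUNDING MAP

Let $k=\lceil\log_2(4d/r)\rceil$. Let $h(x)\in\mathbb R^N$ list the monomials of degree at most $k$ that involve at most $q$ variables, so that $N\le(dk+1)^q$. Put

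$$H=\frac{2d}{r}\sqrt N\,(2M\sqrt d)^k,\qquad H_1=H\sqrt N .$$

Given points $x_1,\dots,x_n\in L$, compute the Cholesky factorization

$$G=H^{-2}I+\sum_{i=1}^n h(x_i)h(x_i)^\top=\Lambda\Lambda^\top .$$

The *rounding map* is $P=\Lambda^{-1}h$. In the hidden coordinates it becomes $F=P\circ\varphi$.

LEMMA 3.1. *Let $\sigma=1/(4d\sqrt n)$.*

*(i) $|P|\le H_1$ on the complex unit ball. Hence $|F|\le H_1$ for $|u|\le4d$.*

*(ii) $|DF(u)\xi|\ge\sigma|\xi|$ for all $\xi$ and all $|u|\le 2d$.*

*(iii) If $x_1,\dots,x_n$ are independent with any common distribution $\nu$ on $L$, then $\mathbb E\,\nu\{|P|>1\}\le 2N/n$.*

*Proof.* Part (i) holds because $\|\Lambda^{-1}\|\le H$ and $|h|\le\sqrt N$.

(ii) We have $|\Psi|\le1$ on $|z|\le1/(2M)$. By Cauchy's estimates, the Taylor coefficients of $\Psi$ of degree at most $k$ have norm at most $(2M\sqrt d)^k$, and the remainder is at most $2^{-k}$ on $|z|\le 1/(4M)$. Since $\Psi$ has order at most $q$, we can write on that ball

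$$\psi=Ah+e,\qquad \|A\|\le H,\qquad |e|\le\tfrac12 .$$

Thus $|Ah(x_i)|\le d+\frac12$, and

$$\|A\Lambda\|^2=\|AGA^\top\|\le 1+n(d+\tfrac12)^2\le 4nd^2 .$$

Differentiate the identity $u=A\Lambda F(u)+e(\varphi(u))$. For $|u|\le 2d$, Cauchy's estimate bounds the derivative of the last term by $\frac12$. Therefore $|\xi|\le 2d\sqrt n\,|DF(u)\xi|+|\xi|/2$.

(iii) We use the standard leave-one-out argument. Draw a further point $x_0$ from $\nu$ and put $G'=G+h(x_0)h(x_0)^\top$. The $n+1$ numbers $h(x_i)^\top G'^{-1}h(x_i)$ are exchangeable and sum to at most $N$. The one with $i=0$ equals $|P(x_0)|^2/(1+|P(x_0)|^2)$. It exceeds $\frac12$ with probability at most $2N/n$. □

### 3.2. THE CURVED BALL WALK

The list $h$ contains the linear monomials, so $DP(x)$ always has rank $d$. Let the columns of $U_x$ be the orthonormal basis of its range given by Gram–Schmidt. Define

$$Q_x(x')=U_x^\top(P(x')-P(x)),\qquad \Delta(x,x')=|\det DQ_x(x')| .$$

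Given a parameter $0<\rho\le1$, put

$$\beta=\frac1{10d},\qquad s=\frac{\beta\sigma^2\rho^2}{2304},\qquad \eta=\frac{\beta s\rho}{18},\qquad \tau=\frac{s^2}{8dH_1^2},\qquad m'=\Big\lceil\log_4\frac{4d}{\tau}\Big\rceil .$$

For $v\in\mathbb R^d$, the equation $Q_x(x+\sum_{j\ge1}a_jz^j)=zv$ determines a formal power series in $z$. Each $a_j$ is obtained from its predecessors by multiplying truncated series and solving one linear system. Put

$$E_x(v)=x+\sum_{j=1}^{m'}a_j,\qquad R(x,x')=Q_x(x')+\tau\, DQ_x(x')B .$$

Thus $E_x$ is an approximate inverse of $Q_x$, computable at a cost polynomial in $N$, $k$ and $m'$. One step of the walk from $x\in L$ is as follows.

**Curved ball walk**

**Step 1.** Generate $v$ uniformly in $sB$, and then $x'$ uniformly in $B(E_x(v),\tau)$. Stay at $x$ if $x'\notin L$, if $\Delta(x,x')\Delta(x',x)=0$, or if $v\notin R(x,x')$.

**Step 2.** Generate $v'$ uniformly in $R(x',x)$. Stay at $x$ if $|v'|>s$ or $|E_{x'}(v')-x|>\tau$.

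**Step 3.** Move to $x'$ with probability $\min\{1,\Delta(x',x)/\Delta(x,x')\}$.

The tests make the walk exactly reversible, even at points where the power series diverges.

LEMMA 3.2. *The density $p(x,x')$ of an accepted move is symmetric on $L\times L$.*

*Proof.* Let $\theta(x,x')$ be the fraction of points $v\in R(x,x')$ for which $|v|\le s$ and $|E_x(v)-x'|\le\tau$. The ellipsoid $R(x,x')$ has volume $\Delta(x,x')\operatorname{vol}(\tau B)$. Hence the point $x'$ is proposed and survives Step 1 with density $\theta(x,x')\Delta(x,x')/\operatorname{vol}(sB)$. It survives Step 2 with probability $\theta(x',x)$. Therefore

$$p(x,x')=\frac{\theta(x,x')\,\theta(x',x)\min\{\Delta(x,x'),\Delta(x',x)\}}{\operatorname{vol}(sB)}, \tag{2}$$

which is symmetric. □

For a bounded measurable function $w$ on $L$, put

$$\mathcal D(x)=\int_L|w(x)-w(x')|\,p(x,x')\,dx' .$$

We also regard $w$ and $\mathcal D$ as functions of $u=\psi(x)$.

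LEMMA 3.3. *Suppose that $B(u,\rho)\subseteq C$, and that $|F|\le9$ on the complex ball of radius $\rho$ about $u$. Then for every $u_1\in B(u,\eta)$,*

$$|w(u)-w(u_1)|\le 20\,(\mathcal D(u)+\mathcal D(u_1)).$$

*Proof.* Cauchy's estimates give $\|DF\|\le18/\rho$ within $\rho/2$ of $u$, and $\|D^2F\|\le72/\rho^2$ within $\rho/4$. Consequently

$$\|DF(u')-DF(u'')\|\le\beta\sigma\quad\text{for all complex }u',u''\text{ within }16s/\sigma\text{ of }u. \tag{3}$$

Define

$$\mathcal E=\{u'\in\mathbb R^d:|DF(u)(u'-u)|\le(1-\tfrac1{2d})s\},\qquad g=\det\big(DF(u)^\top DF(u)\big)^{1/2}.$$

Fix $u_2\in\mathcal E$, and put $x=\varphi(u_1)$ and $x'=\varphi(u_2)$. We bound $p(x,x')$ from below.

Both $u_1$ and $u_2$ lie within $s/\sigma$ of $u$, and $|DF(u)(u_2-u_1)|\le(1-\frac1{2d}+\beta)s$. Only these facts are used below, so the estimates also hold with $x$ and $x'$ exchanged. By (3) and Lemma 3.1(ii),

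$$|Q_x(x')|\le|F(u_2)-F(u_1)|\le(1+\beta)(1-\tfrac1{2d}+\beta)s\le(1-\tfrac1{4d})s .$$

Let $\Gamma=U_x^\top DF(u_1)$, so that $\|\Gamma^{-1}\|\le1/\sigma$. By (3), the map

$$v\mapsto U_x^\top\big(F(u_1+\Gamma^{-1}v)-F(u_1)\big)$$

has derivative within $\beta$ of the identity on the complex ball $|v|\le8s$. It is therefore injective there, and has a holomorphic inverse on $|v|\le4s$. Composing with $\varphi(u_1+\Gamma^{-1}\cdot)$ gives a holomorphic map $X$ on $|v|\le4s$ with

$$|X|\le1,\qquad X(0)=x,\qquad Q_x(X(v))=v,\qquad X(Q_x(x'))=x' .$$

For $|v|\le s$, Cauchy's estimates give $|E_x(v)-X(v)|\le4^{-m'}\le\tau/(4d)$ and $\|D^2X(v)\|\le1/(2s^2)$.

Now let $v=Q_x(x')+\tau DQ_x(x')\xi$ with $|\xi|\le1-\frac1{2d}$. Such points fill at least half of $R(x,x')$. Since $\|DQ_x(x')\|\le2H_1$, we have $|v|\le s$ and

$$|X(v)-x'-\tau\xi|\le\tau^2H_1^2/s^2=\tau/(8d).$$

Hence $|E_x(v)-x'|\le\tau$, which shows that $\theta(x,x')\ge\frac12$. By (3) we also have

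$$\Delta(x,x')\ge\frac{(1-\beta)^{2d}\,g}{\max_C|\det D\varphi|}\ge\frac{0.8\,g}{\max_C|\det D\varphi|}.$$

Finally, $\operatorname{vol}\varphi(\mathcal E)\ge\min_C|\det D\varphi|\cdot\operatorname{vol}(sB)/(2g)$. Substituting in (2) yields

$$p(x,x')\ge\frac1{20\operatorname{vol}\varphi(\mathcal E)}\qquad\text{for all }x'\in\varphi(\mathcal E).$$

This holds in particular for $u_1=u$. The lemma follows by averaging $|w(u)-w(u_1)|\le|w(u)-w(x')|+|w(u_1)-w(x')|$ over $x'\in\varphi(\mathcal E)$. □

### 3.3. APPROXIMATE STATIONARITY IMPLIES UNIFORMITY

We next show that a bound at a real point usually extends to a small complex ball.

LEMMA 3.4. *Let $\tilde F$ be a real vector-valued polynomial of degree at most $m$, and put*

$$\mathcal N(u)=\max\{|\tilde F(u+z)|:z\in\mathbb C^d,\ |z|\le\rho\}.$$

*Then $\mathcal N\le2|\tilde F|$ on $C$, outside a set of relative volume at most $4d^3m^3\rho$.*

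*Proof.* Put $\lambda=1/(2d\rho)$. A scalar polynomial $y$ of degree at most $m$ in one variable satisfies $|y'|>\lambda|y|$ only within $m/\lambda$ of a root, hence on a set of length at most $2m^2/\lambda$.

For a vector-valued $y$ the length is at most $4m^2/\lambda$. Indeed, at any point where $|y'|>\lambda|y|$, the inner product of $y$ with a standard normal vector satisfies the same inequality with probability at least $\frac12$, by symmetry.

Apply this along lines parallel to the $i$th axis to the array $D^j\tilde F$ of all $j$th partial derivatives, with its Euclidean norm. Because $C\supseteq B$, the projection of $C$ along that axis has $(d-1)$-dimensional volume at most $\frac d2\operatorname{vol}C$. So outside a set of relative volume

$$dm\cdot\frac d2\cdot\frac{4m^2}{\lambda}=4d^3m^3\rho,$$

we have $|\partial_iD^j\tilde F|\le\lambda|D^j\tilde F|$ for all $i\le d$ and $0\le j<m$. At such points $|D^j\tilde F|\le(\lambda\sqrt d)^j|\tilde F|$ for all $j$. Taylor's formula then gives $\mathcal N\le e^{\lambda\sqrt d\rho}|\tilde F|\le2|\tilde F|$. □

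Put $m=\lceil\log_2(2H_1)\rceil$ and $\kappa=300d/\eta$. Note that $m$ depends on neither $n$ nor $\rho$.

PROPOSITION 3.5. *Let $\nu$ be a distribution with bounded density $w$ with respect to $\mu$, and let $\bar w=\min\{w,4\}$. If $\rho\le\omega\le\frac14$, then*

$$\inf_{b\in\mathbb R}\int|\bar w-b|\,d\mu\le16d\omega+\frac{80d^2m^2}{\omega}\Big(\nu\{|P|>1\}+8d^3m^3\rho+\kappa\int\mathcal D\,d\mu\Big).$$

*Proof.* Let $\tilde F$ be the Taylor polynomial of $F$ of degree $m$ at the origin. By Lemma 3.1(i), $|F-\tilde F|\le\frac12$ for $|u|\le2d$. Define $\mathcal N$ as in Lemma 3.4 and put $Y=\{\mathcal N>3\}$. Let $\pi$ be the uniform distribution on $C$, which is within a factor $2$ of the image of $\mu$. If $|F(u)|\le1$ and $\mathcal N(u)\le2|\tilde F(u)|$, then $u\notin Y$. Hence

$$Z:=\int(\bar w\mathbf 1_Y+\kappa\mathcal D)\,d\pi\le2\Big(\nu\{|P|>1\}+8d^3m^3\rho+\kappa\int\mathcal D\,d\mu\Big). \tag{4}$$

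Let $\ell$ be any chord of $C'=(1-\omega)C$. We claim that

$$\inf_b\int_\ell|\bar w-b|\le5m^2\int_\ell(\bar w\mathbf 1_Y+\kappa\mathcal D). \tag{5}$$

Let $I$ be a component of $\ell\cap\{\mathcal N<8\}$. Lemma 3.3 applies at every point of $I$. Divide $I$ into $e=\lceil2|I|/\eta\rceil\le5d/\eta$ equal pieces. In the $i$th piece choose a point $u_i$ at which $\mathcal D$ is at most its average over that piece. Chaining Lemma 3.3 through these points gives, for $u\in I$,

$$|\bar w(u)-\bar w(u_1)|\le20\mathcal D(u)+40\sum_i\mathcal D(u_i)\le20\mathcal D(u)+\frac{40e}{|I|}\int_I\mathcal D .$$

With $b_I=\bar w(u_1)$, it follows that

$$\int_I|\bar w-b_I|\le\kappa\int_I\mathcal D. \tag{6}$$

If $\mathcal N<8$ on all of $\ell$, this proves (5).

Otherwise every component $I$ has an endpoint at which $\mathcal N=8$. For a suitable shift $|z|\le\rho$ and complex unit vector $a$, the real polynomial $u\mapsto\operatorname{Re}\langle a,\tilde F(u+z)\rangle$ equals $8$ at that endpoint. Its modulus is at most $\mathcal N$, and so at most $8$ on $I$. By A. A. Markov's inequality, its derivative along $I$ is at most $16m^2/|I|$ in modulus. Hence $\mathcal N\ge4$ on a subinterval of length $|I|/(4m^2)$, and this subinterval lies in $Y$. Using (6) twice,

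$$\int_I\bar w\le b_I|I|+\kappa\int_I\mathcal D\le4m^2\int_{I\cap Y}\bar w+(4m^2+1)\kappa\int_I\mathcal D .$$

The part of $\ell$ outside the components lies in $Y$. Summing over components proves (5) with $b=0$.

Integrating (5) over all chords parallel to a vector $\xi$ gives

$$\int_{C'\cap(C'-\xi)}|\bar w(u+\xi)-\bar w(u)|\,d\pi(u)\le10m^2Z. \tag{7}$$

On $C''=(1-2\omega)C$, let $\tilde w(u)$ be the average of $\bar w$ over $B(u,\omega)\subseteq C'$. Almost everywhere, $\nabla\tilde w(u)$ equals $d/\omega$ times the average of $(\bar w(u+\omega\xi)-\bar w(u))\xi$ over unit vectors $\xi$. By (7), the following bounds hold in $L^1(C'',\pi)$:

$$\|\tilde w-\bar w\|\le10m^2Z,\qquad\|\nabla\tilde w\|\le10m^2Zd/\omega .$$

On a convex domain, the $L^1$ distance of a function from its mean is at most half the diameter times the $L^1$ norm of its gradient [2]. Here the diameter is at most $2d$, and $\pi(C\setminus C'')\le2d\omega$. If $b$ is the mean of $\tilde w$ on $C''$, we obtain

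$$\int|\bar w-b|\,d\pi\le20d^2m^2Z/\omega+8d\omega .$$

Passing from $\pi$ to $\mu$ costs a factor $2$, and (4) completes the proof. □

## 4. Complexity of Sampling

### 4.1. SAMPLING A CELL

Let $L$ be a cell and let $0<\delta<1$. Put

$$J=\lceil4d\ln(1/r)\rceil,\qquad L_j=L\cap B\big(0,\min\{2t,\ r(1-\tfrac1{4d})^{-j}\}\big).$$

Then $L_0=B(0,r)$ and $L_J=L$. By Lemma 2.3, each $L_j$ is a cell and $\operatorname{vol}L_j\le4\operatorname{vol}L_{j-1}$. Choose the parameters in the following order:

$$\gamma=\frac{\delta}{2J},\quad\omega=\frac{\gamma}{32d},\quad\zeta=\frac{\gamma\omega}{480d^2m^2},\quad n=\Big\lceil\frac{2N}{\zeta}\Big\rceil,\quad\rho=\frac{\zeta}{8d^3m^3},\quad T=\Big\lceil\frac{12J\kappa^2}{\zeta^2}\Big\rceil .$$

A *lazy* step of a Markov chain does nothing with probability $\frac12$.

**Cell sampler**

**Step 0.** Generate a list of $nJT+1$ independent uniform points in $L_0$. Set $j=1$.

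**Step 1.** Draw $T_j$ uniformly from $\{0,\dots,T-1\}$, and repeat the following $T_j$ times. Remove the first $n$ points of the list and form their rounding map. Let every remaining point independently make one lazy step of the corresponding curved ball walk in $L_j$.

**Step 2.** If $j<J$, increment $j$ and return to Step 1. Otherwise output the first remaining point.

THEOREM 4.1. *The output of the cell sampler is within $\delta$ of uniform on $L$. For fixed $q$, its cost is polynomial in $d$, $\log M$, $\log(1/r)$ and $1/\delta$.*

*Proof.* The numbers $N,k,m,m',n,J,T$ are polynomial in these quantities, which gives the cost.

Condition on all points removed so far and on the numbers $T_j$ drawn so far. By induction, the remaining points are then independent with a common distribution $\nu$. In phase $j$, let $w$ be the density of $\nu$ with respect to the uniform distribution $\mu_j$ on $L_j$. By Lemma 3.2, a step replaces $w$ by an average of its values and preserves $\mu_j$. Hence $w\le4^j$, and the entropy $\int w\ln w\,d\mu_j$ lies in $[0,J\ln4]$.

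For $a,b\ge0$, Pinsker's inequality gives

$$\frac{a\ln a+b\ln b}{2}-\frac{a+b}2\ln\frac{a+b}2\ge\frac{(a-b)^2}{4(a+b)} .$$

By Jensen's inequality, a lazy step therefore lowers the entropy by at least

$$\iint\frac{(w(x)-w(x'))^2}{4(w(x)+w(x'))}\,p(x,x')\,dx'\,d\mu_j(x)\ge\frac18\Big(\int\mathcal D\,d\mu_j\Big)^2,$$

where the last inequality is Cauchy–Schwarz.

Imagine that phase $j$ is continued for all $T$ steps. The entropy decreases sum to at most $J\ln4$. Consider the density after $T_j$ steps, together with the rounding map that the next batch would produce. Since $T_j$ is uniform,

$$\mathbb E\int\mathcal D\,d\mu_j\le\sqrt{12J/T}\le\zeta/\kappa .$$

Lemma 3.1(iii) gives $\mathbb E\,\nu\{|P|>1\}\le\zeta$. By Proposition 3.5, the density at the end of phase $j$ satisfies

$$\mathbb E\,\inf_b\int|\bar w-b|\,d\mu_j\le\frac\gamma2+\frac{80d^2m^2}{\omega}\cdot3\zeta=\gamma. \tag{8}$$

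It remains to show that the errors of the phases only add. Let $e_j=\int(w-1)_+\,d\mu_j$ be the total variation distance at the end of phase $j$, so that $e_0=0$. Because $\operatorname{vol}L_j\le4\operatorname{vol}L_{j-1}$, we have $\int(w-4)_+\,d\mu_j\le e_{j-1}$ at the start of phase $j$. By convexity this remains true throughout the phase. The mean of $\bar w$ is at most $1$, so

$$e_j=\int(w-4)_+\,d\mu_j+\int(\bar w-1)_+\,d\mu_j\le e_{j-1}+2\inf_b\int|\bar w-b|\,d\mu_j .$$

Now (8) gives $\mathbb E\,e_J\le2J\gamma=\delta$. The distribution of the output is the expectation of the final $\nu$, and the result follows. □

### 4.2. SAMPLING A CONVEXIFIABLE REGION

We can now prove the main result.

THEOREM 4.2. *Fix $q$. Let $K\subseteq B$ be $(M,q)$-convexifiable, with Poincaré constant at most $W$. Suppose we are given $M$, $W$, a membership oracle for $K$, and a ball $B(x_0,r)\subseteq K$. Then a point within $\delta$ of uniform on $K$ can be generated at a cost polynomial in*

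$$d,\quad M,\quad W,\quad\log(1/r),\quad1/\delta .$$

*Proof.* Consider the following ideal chain. From $x$, draw $y$ uniformly in $B(x,t)$, and then draw the next point uniformly in $K\cap B(y,t)$. This chain is reversible with respect to the uniform distribution $\mu$ on $K$.

We bound its conductance in the usual way. Let $\mu(A)\le\frac12$. Let $A_1\subseteq A$ and $A_2\subseteq K\setminus A$ consist of the points from which the chain crosses to the other side with probability less than $\frac14$, and let $A_3$ be the rest of $K$. If two points are within $b=t/(2d)$ of each other, their balls of radius $t$ share at least $\frac34$ of their volume. Hence $A_1$ and $A_2$ are at distance at least $b$. The Poincaré inequality for $\min\{1,\operatorname{dist}(\cdot,A_1)/b\}$ gives

$$\min\{\mu(A_1),\mu(A_2)\}\le2W\mu(A_3)/b^2 .$$

Therefore $\mu(A)\le3W\mu(A_3)/b^2$. The stationary flow out of $A$ is at least $\mu(A_3)/8$. So the lazy version of the chain has conductance $\phi\ge b^2/(48W)$.

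Start the lazy chain uniformly in $B(x_0,r)$. This distribution has density at most $r^{-d}$ with respect to $\mu$. By Lovász and Simonovits [14, Corollary 1.5], the distance to $\mu$ after $i$ steps is at most $r^{-d/2}(1-\phi^2/2)^i$. A polynomial number $i_0$ of steps makes it at most $\delta/3$.

At every step, the Lebesgue density of $x$ is at most $1/\operatorname{vol}(rB)$. By Lemma 2.4, for $a\le t$,

$$\Pr\big(B(x,a)\not\subseteq K\cap B(y,t)\big)\le\frac{8da(3/t)^d}{\operatorname{vol}(rB)}+\frac{da}{t}.$$

Choose $a$ so that this is at most $\delta/(3i_0)$. This can be done with $\log(1/a)$ polynomial.

Outside this event, Lemma 2.3(ii) shows that $K\cap B(y,t)$ is a cell for the chart at $x$, with inner radius $a$. Replace each ideal draw by the cell sampler centered at $x$, with accuracy $\delta/(3i_0)$. The resulting process can be coupled to agree with the ideal chain except with probability $2\delta/3$. □

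### 4.3. FINITE SMOOTHNESS DOES NOT SUFFICE

The sets in the next result are images of rectangles under area-preserving, uniformly bi-Lipschitz shears, so their Poincaré constants are bounded. Each term of the shear involves only one variable.

PROPOSITION 4.3. *Fix an integer $\ell\ge2$. Consider the sets*

$$K=\{(x,y):|x|\le\tfrac12,\ |y-c(x)|\le r\}\supseteq B(0,r),$$

*where $c$ is infinitely differentiable, and $c$ and its first $\ell$ derivatives are bounded by $\frac12$. As $r\to0$, an algorithm that samples every such set within $\frac14$ of uniform needs $\Omega(r^{-1/(\ell+2)})$ membership calls in the worst case.*

*Proof.* Put $b=r^{1/(\ell+2)}$. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Take

$$c(x)=A\sum_{|j|\ge2}\xi_j\,\chi(x/b-j),$$

where the $\xi_j$ are independent and uniform on $[-1,1]$, and $A$ is a small constant multiple of $b^\ell$.

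Count the output as a final query, and suppose that there are at most $1/(8b)$ queries. Modify the oracle so that it answers "no" to the $i$th query whenever $|x|>2ib$. In the modified run, the $i$th query depends only on the $\xi_j$ with $|j|\le2i-2$. If it has $|x|>2ib$, then $c(x)$ contains an independent $\xi_j$ with coefficient $A$, so the query lies in $K$ with probability at most $r/A$.

Thus all modified answers are correct, except with probability at most $r/(8bA)=O(b)$. In particular, the true output lies in $K\cap\{|x|>\frac14\}$ with probability $O(b)$. That set is half of $K$. □

## 5. Complexity of Pure Adaptive Search

We return to (P). Assume that $S\subseteq B$, that a ball $B(x_0,r)\subseteq S$ is given, and that $f$ takes its values in $[0,1]$.

### 5.1. IMPLEMENTING PAS

**Pure Adaptive Search**

**Step 0.** Set $K_0=S$ and $j=1$.

**Step 1.** Draw $x_j$ uniformly from $K_{j-1}$. If that set has volume zero, put $x_j=x_{j-1}$ instead.

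**Step 2.** Put $K_j=\{x\in S:f(x)<f(x_j)\}$, increment $j$ and return to Step 1.

Of two independent uniform points, the second is strictly better with probability at most $\frac12$. Hence $\mathbb E\operatorname{vol}K_j\le2^{-j}\operatorname{vol}S$, which gives the familiar bound

$$\Pr(f(x_j)>y)\le\frac{2^{-j}\operatorname{vol}S}{\operatorname{vol}\{f\le y\}}. \tag{9}$$

THEOREM 5.1. *Fix $q$. Suppose that $S$, and every set $\{x\in S:f(x)<y\}$ of positive volume, is $(M,q)$-convexifiable with Poincaré constant at most $W$. Suppose also that $\operatorname{vol}\{f=y\}=0$ for each such $y$. Then the first $\ell$ iterates of PAS can be generated, within $\delta$ of their joint distribution, at a cost polynomial in $\ell$, $d$, $M$, $W$, $\log(1/r)$ and $1/\delta$.*

*Proof.* Put $\zeta=\delta/(4\ell)$, and let $v$ be a lower bound on $\operatorname{vol}S$, for instance $\operatorname{vol}(rB)$. Choose $a\le t$ with $8da(3/t)^d\le\zeta^{\ell+1}v$.

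Obtain $x_1$ from Theorem 4.2. To obtain $x_{j+1}$, apply Theorem 4.2 repeatedly to $K_{j-1}$ with the ball $B(x_j,a)$, and take the first sample that lies in $K_j$. If none of $\lceil\zeta^{-1}\ln(1/\zeta)\rceil$ samples does, repeat $x_j$ from then on. Run the calls with accuracies that sum to $\delta/4$.

Couple this process with exact PAS. Apart from errors of the sampler, the coupling can first fail at iteration $j$ in three ways.

1. We have $0<\operatorname{vol}K_j<\zeta\operatorname{vol}K_{j-1}$. This has probability at most $\zeta$, because the relevant level surfaces have volume zero.
2. We have $B(x_j,a)\not\subseteq K_{j-1}$. Before any failure $\operatorname{vol}K_{j-1}\ge\zeta^\ell v$, so by Lemma 2.4 this has probability at most $\zeta$.
3. All samples miss $K_j$ although $\operatorname{vol}K_j\ge\zeta\operatorname{vol}K_{j-1}$. This has probability at most $\zeta$.

The total probability of failure is at most $3\ell\zeta+\delta/4=\delta$. □

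When the coupling succeeds, the last iterate is the center of a ball of radius $a$ in $S$. This radius depends only on $d,M,\ell,\delta$ and $v$.

### 5.2. CONVEX PROGRAMS IN UNKNOWN COORDINATES

Call (P) an *$(M,q)$-hidden convex program* if there is a map $\Psi$ into $\mathbb C^d$, holomorphic of order at most $q$ on $\Omega=\{z\in\mathbb C^d:\operatorname{dist}(z,S)<1/M\}$ and real at real points, such that:

(a) $\Psi(S)$ is convex, and $f=g\circ\Psi$ for a convex function $g$;

(b) $|\Psi|$, $\|D\Psi\|$ and $\|D^2\Psi\|$ are at most $M$ on $\Omega$;

(c) $|\Psi(x)-\Psi(x')|\ge|x-x'|/M$ for real $x,x'\in\Omega$.

Conditions (a) and (c) correspond to those of [8, 9]. Neither $\Psi$ nor $g$ is known. The function $g$ may be nonsmooth and arbitrarily ill conditioned.

For example, $\Psi$ may be an unknown rotation followed by an unknown quadratic shear $(x',x'')\mapsto(x',x''-Q(x'))$ with bounded coefficients. Then $q=2$, $M$ is polynomial in $d$, and $\Psi$ preserves volume. Rosenbrock's valley is the simplest instance.

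COROLLARY 5.2. *Fix $q$, and let (P) be an $(M,q)$-hidden convex program. Suppose that $h_0\le|\det D\Psi^{-1}|\le W_0h_0$ on $\Psi(S)$ for some log-concave function $h_0$. Then the implementation of PAS in Theorem 5.1 reaches error at most $\varepsilon$, with probability at least $1-\alpha$, at a cost polynomial in $d$, $M$, $W_0$, $\log(1/r)$, $\log(1/\varepsilon)$ and $1/\alpha$.*

*Proof.* The maps $D\Psi(x)^{-1}(\Psi-\Psi(x))$ are charts with constant $M^2$. Hence $S$ and its improving regions are $(M^2,q)$-convexifiable.

A log-concave distribution on a set of diameter $D$ has Poincaré constant $O(D^2)$ [4]. Here $D\le2M$. Changing the density as in the hypothesis multiplies the constant by at most $W_0$, and applying $\Psi^{-1}$ multiplies it by at most $M^2$. So we may take $W=O(W_0M^4)$. The level surfaces of $g$ above its minimum have volume zero. Thus Theorem 5.1 applies.

Contract $\Psi(S)$ by the factor $\varepsilon$ toward a minimizer of $g$. This shows that the $\varepsilon$-optimal points fill at least a fraction $(\varepsilon/M^2)^d$ of $S$. By (9), it suffices to take $\delta=\alpha/2$ and

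$$\ell=\big\lceil d\log_2(M^2/\varepsilon)+\log_2(2/\alpha)\big\rceil. \qquad\square$$

The condition on the Jacobian can be removed by restarting PAS on small balls.

THEOREM 5.3. *Fix $q$. Suppose we are given $M$, a ball $B(x_0,r)\subseteq S$, a membership oracle for $S$, and comparisons of values of $f$. Then every $(M,q)$-hidden convex program can be solved globally to error at most $\varepsilon$, with probability at least $1-\alpha$, at a cost polynomial in*

$$d,\quad M,\quad\log(1/r),\quad\log(1/\varepsilon),\quad\log(1/\alpha).$$

*Proof.* Put $t'=1/(120dM^2)$ and $\lambda=t'/(2M^2)$. For $x\in S$, let $S_x=S\cap B(x,t')$. By Lemma 2.3, the restriction of (P) to $S_x$ is again an $(M,q)$-hidden convex program, and it satisfies the hypothesis of Corollary 5.2 with $W_0=2$.

By (b) and (c), the set $\Psi(S_x)$ contains $(1-\lambda)\Psi(x)+\lambda\Psi(S)$. Writing $f^*$ for the optimal value, we obtain

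$$\min_{S_x}f-f^*\le(1-\lambda)(f(x)-f^*),\qquad\operatorname{vol}S_x\ge(\lambda/M^2)^d\operatorname{vol}(rB). \tag{10}$$

Starting from $x=x_0$, perform $i_1=\lceil\lambda^{-1}\ln(2/\varepsilon)\rceil$ rounds. In each round, run PAS on $S_x$ with error $\lambda\varepsilon/2$ and failure probability $1/(2i_1)$, and replace $x$ by the last iterate.

In the proof of Theorem 5.1, use the volume bound in (10) as $v$. Each successful round then ends at the center of a ball of radius $a$ in $S$, where $a$ is the same in all rounds and $\log(1/a)$ is polynomial. So every round can start from a ball of radius $\min\{r,a,t'\}$.

With probability at least $\frac12$, all rounds succeed. In that case (10) shows that the final error is at most $(1-\lambda)^{i_1}+\varepsilon/2\le\varepsilon$. Repeat the whole procedure $\lceil\log_2(1/\alpha)\rceil$ times and keep the best feasible point. □

## 6. Concluding Remarks

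The polynomial implementation of PAS in [18] rests on mixing and on rounding. We have extended rounding to regions that are locally convex in unknown analytic coordinates of bounded order. The sampler never recovers those coordinates. It is enough that they lie close to a known space of functions of polynomial dimension. For such regions, thinness enters the cost only through its logarithm. Bottlenecks still matter, and enter through the Poincaré constant.

The bounds are theoretical. Their exponents are large and grow linearly with $q$, and the dependence on the sampling error is polynomial in $1/\delta$, whereas it is polylogarithmic in [19]. We have not analyzed finite precision arithmetic. We also do not know whether the exponent must grow with $q$, or what the membership complexity of sampling is for analytic coordinates of unbounded order.
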